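# Tight Bounds for Certified Strategy Handover in Stochastic Parity Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Actionable Strategy Certificates (ASCerts), introduced by Baier et al., generalize one winning strategy of a stochastic parity game to a locally described set of winning strategies. We determine how often this step must be repeated to get from one pure memoryless strategy to another, when both win with probability at least $\lambda$. If they differ in $m$ states, then $m$ ASCerts with threshold $\lambda$ suffice, and $m$ can be necessary even when a threshold close to 1 is relaxed to one close to 0. Our main result is independent of the size of the game. Suppose that, in expectation, each strategy makes at most $H$ visits to states where the two differ, and the opponent can reply to at most $R$ of these visits, where $H\ge R\ge1$. For $0<\varepsilon\le1/2$, the worst-case number of ASCerts with threshold $\lambda-\varepsilon$ is $\Theta(\sqrt{HR}/\varepsilon)$. The upper bound requires randomized intermediate strategies. The lower bounds hold for safety objectives and for every formalism that constrains choices separately in each state.

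## 1 Introduction

*Stochastic games* model a controller that faces both an adversarial environment and random disturbances. Solving such a game yields a strategy that meets a temporal specification with a guaranteed probability. In practice this strategy is rarely final. Costs change, new preferences appear, or a learning algorithm proposes something better.

*Permissive* representations leave room for such changes by describing many winning strategies at once. For quantitative parity objectives, Baier et al. [3] proposed *Actionable Strategy Certificates (ASCerts)*. An ASCert combines a rank that must not increase in expectation with a strategy template [1,14], and it is synthesized from a seed strategy. All memoryless globally optimal strategies respect one common rank vector [3, Thm. 3]. For other winning strategies, the choice of seed matters.

A natural way to overcome this dependence is to iterate. One extracts a strategy from the ASCert, uses it as the next seed, and continues until the desired strategy is reached. We call such a sequence a *handover* and each ASCert in it a *round*. The same problem arises when the entries of a controller table cannot be replaced atomically, so that old and new entries are in use together.

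In this paper, we show that any two pure memoryless winning strategies are connected by a handover, and we determine how many rounds it takes. The lower bounds apply however the ASCerts are chosen. They therefore limit every improvement of the synthesis procedure of [3].

**Contribution.** Let $\sigma$ and $\tau$ be pure memoryless strategies that win with probability at least $\lambda$.

- If they differ in $m$ states, then $m$ rounds suffice at threshold $\lambda$ (Theorem 1). In a Markov decision process (MDP) with $m+3$ states, $m$ rounds can be necessary even if the threshold drops from $1-\eta$ to $\eta$, for any $\eta\in(0,1/2)$ (Theorem 2).
- Let $H\ge R\ge1$ bound the expected number of visits to the differing states and of the opponent's replies to them. Then $O(\sqrt{HR}/\varepsilon)$ rounds suffice at threshold $\lambda-\varepsilon$ (Theorem 3). For $\varepsilon\le1/2$, this is optimal in all three parameters (Corollary 1).
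- The common rank vector of optimal strategies has no approximate counterpart. Two strategies that are $\eta$-optimal from every state can be arbitrarily many rounds apart. Moreover, for $R=1$, pure intermediate strategies can need $H$ rounds where randomized ones need $O(\sqrt H)$ (Theorem 4).

Proofs not given in the main text are in the appendix.

**Related work.** *Multi-strategies* [8] and *memoryless shields* [10] also constrain choices state by state. These works and [3] study what a single permissive object can allow. To our knowledge, the length of chains of such objects has not been studied for stochastic games.

The closest analogue is the scheduling of *loop-free network updates*. Ludwig, Marcinkowski and Schmid [13] show that linearly many rounds can be needed to avoid all transient forwarding loops, while logarithmically many suffice to avoid those reachable from the source. Our corridor gadget is the reversed path known from that setting. Their bounds concern deterministic forwarding, and randomization changes the answer. Version tags [15] avoid the problem by adding memory, which ASCerts on the given state space do not have.

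*Policy iteration* [11] moves between strategies in steps that are each certified by a value vector. With discount factor $1-1/H$, it reaches accuracy $\varepsilon$ in $O(H\log(1/\varepsilon))$ steps. Its conservative variant [12] mixes old and new strategies. Our square-root bound counts certificates and does not give a faster game solver.

Theorem 1 adapts a standard strategy-improvement argument (cf. [16]) using color-dependent stopping probabilities [5,6]. Theorem 3 uses a parametric objective in the spirit of [9] and a concave transformation of values, a classical device recently applied to games in [2]. Its new ingredient is a mixed strategy under which the *difference* of two value vectors is almost a martingale.

## 2 Preliminaries

**Notation.** We write $[k]=\{1,\dots,k\}$. Inequalities between vectors are pointwise.

**Stochastic Games.** A game has a finite state set $S=S_1\uplus S_2$, an initial state $\bar s$, and finitely many actions in each state. Player $i$ chooses the action $a$ in $s\in S_i$, and the successor is drawn from $\delta(s,a)$. A strategy maps histories to distributions over actions. It is *memoryless* if it depends only on the current state, and *pure* if it does not randomize. An MDP is a game with a single player.

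**Objectives.** States have colors in $\{0,\dots,d\}$. The parity objective $\Phi$ requires the largest color seen infinitely often to be even. The *risk* $r_\pi(s)$ of a Player 1 strategy $\pi$ is the supremum, over Player 2 strategies, of the probability of $\neg\Phi$ from $s$. We call $\pi$ *$\lambda$-winning* if $r_\pi(\bar s)\le1-\lambda$. We use two standard facts.

- **(F1)** In a finite MDP, some pure memoryless strategy maximizes the probability of a given parity objective from all states [7].
- **(F2)** Under any strategies, the state-action pairs seen infinitely often almost surely form an *end component*, that is, a strongly connected set closed under successors [4, Thm. 10.120].

**ASCerts.** Following [3], an ASCert for threshold $\lambda$ is a triple $(I,x,\Lambda)$ with $I\subseteq S$. The *rank vector* $x\in[0,1]^S$ equals 1 outside $I$ and satisfies $x(\bar s)\le1-\lambda$. A distribution $\nu$ is *admissible* in $s$ if
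$$x(s)\ge\sum_{a,s'}\nu(a)\,\delta(s,a)(s')\,x(s').$$
All Player 2 actions in $I$ must be admissible.

The *template* $\Lambda$ lists unsafe state-action pairs, which are never played, and co-live pairs, which are played finitely often. It also lists live groups of pairs. A live group must be played infinitely often if one of its source states is visited infinitely often.

Restrict the game to $I$ and to actions in the support of an admissible distribution, and redirect transitions leaving $I$ to a sink $\bot$. In this subgame, every strategy that satisfies $\Lambda$ almost surely must satisfy $\Phi\lor\Diamond\bot$ almost surely, from every state. A strategy *follows* the ASCert if, from every starting state, it plays only admissible distributions in $I$ and satisfies $\Lambda$ almost surely. Such a strategy is $\lambda$-winning [3, Thm. 2].

Our lower bounds use *safety games* with absorbing states $\mathsf{goal}$ and $\mathsf{fail}$, where $\mathsf{fail}$ has color 1 and all other states have color 0. They rely only on the following consequence of the definition.

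- **(F3)** If a memoryless strategy follows $(I,x,\Lambda)$, then its distributions and all Player 2 actions are admissible in every state, and $x(\mathsf{fail})=1$.

Indeed, admissibility is automatic outside $I$, and the condition on $\Lambda$ forces $\mathsf{fail}\notin I$.

## 3 Overview and Problem Statement

**A Motivating Example.** The opponent places a robot in one of $\ell\ge2$ cells of a corridor, which has an exit at each end. Every move causes a breakdown with probability $1/(100\ell)$. The old strategy always moves right and the new one always moves left. Both are $0.99$-winning.

No ASCert with a positive threshold is followed by both. Its rank vector would admit moving right in cell $i$ and left in cell $i+1$, so the robot could oscillate until it breaks down. Updating the cells one at a time from the left avoids this, but takes $\ell$ rounds.

Randomization suggests a shortcut. In one round, let a stretch of $k$ cells pass from moving right to tossing a fair coin. In the next, let it pass to moving left. A fair walk leaves the stretch in $O(k^2)$ expected steps, so we can afford $k$ of order $\sqrt\ell$.

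**Challenges and Problem Statement.** In a general game, the states are not arranged on a line and fair coins may be disastrous. The opponent may also send the play back into a randomized region that it has just left. To state the problem, we fix distinct pure memoryless strategies $\sigma,\tau$ and put
$$\Delta=\{s\in S_1\mid\sigma(s)\ne\tau(s)\}.$$
A *blend* of memoryless strategies $\pi,\pi'$ is a strategy that plays a convex combination of $\pi(s)$ and $\pi'(s)$ in each state $s$. The coefficients may depend on the history.

**Definition 1 (Handover).** A *handover at threshold $\lambda$ with $k\ge1$ rounds* consists of memoryless strategies $\sigma=\pi_0,\dots,\pi_k=\tau$ and ASCerts $T_1,\dots,T_k$ for $\lambda$, such that $\pi_{j-1}$ and $\pi_j$ follow $T_j$. It is *asynchronous* if every blend of $\pi_{j-1}$ and $\pi_j$ follows $T_j$.

> **Problem Statement:** Given two $\lambda$-winning pure memoryless strategies, determine the worst-case number of rounds needed for a handover at threshold $\lambda$, and at threshold $\lambda-\varepsilon$.

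Our upper bounds produce asynchronous handovers, and our lower bounds hold for all handovers. Each ASCert protects the plays run under it. We make no claim about a single play that spans several rounds.

## 4 Handovers Without Loss

### 4.1 ASCerts for Two Strategies

A *hybrid* is a memoryless strategy whose support in each $s\in S_1$ lies in $\{\sigma(s),\tau(s)\}$. A *selection* of $\pi,\pi'$ is a memoryless strategy that uses either $\pi(s)$ or $\pi'(s)$ in each state $s$.

Let $\mathcal M(\pi,\pi')$ be the MDP in which one controller makes the choices of Player 2 and also chooses between $\pi(s)$ and $\pi'(s)$ in each $s\in S_1$. Let $r_{\pi,\pi'}$ be its vector of maximal probabilities of $\neg\Phi$. By (F1), it is attained by a selection together with a pure memoryless Player 2 strategy.

**Lemma 1.** *Let $\pi,\pi'$ be hybrids with $r_{\pi,\pi'}(\bar s)\le1-\lambda$. There is an ASCert for $\lambda$ with rank vector $r_{\pi,\pi'}$ that all blends of $\pi$ and $\pi'$ follow.*

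*Remark 1 (Other Local Formalisms).* Consider any formalism that assigns a set of allowed distributions to each state and guarantees that all resulting memoryless strategies are $\lambda$-winning. If it allows $\pi$ and $\pi'$, it allows their selections, so $r_{\pi,\pi'}(\bar s)\le1-\lambda$. In our lower-bound games, every memoryless strategy is a hybrid. By Lemma 1, the lower bounds thus hold for every such formalism.

### 4.2 One Round per State

Let $\sigma^s$ be $\sigma$ with its action in $s$ replaced by $\tau(s)$, and define $\tau^s$ symmetrically. One of the two strategies can always take a step towards the other at no cost.

**Lemma 2.** *There is $s\in\Delta$ such that $r_{\sigma^s}\le r_\sigma$ or $r_{\tau^s}\le r_\tau$.*

**Theorem 1.** *If $\sigma$ and $\tau$ are $\lambda$-winning, there is an asynchronous handover at threshold $\lambda$ with $|\Delta|$ rounds. It uses only pure strategies and changes each state of $\Delta$ once.*

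*Proof.* Apply Lemma 2 and assume by symmetry that $r_{\sigma^s}\le r_\sigma$. The only selections of $\sigma,\sigma^s$ are these two strategies, so $r_{\sigma,\sigma^s}=r_\sigma$. Lemma 1 provides the first round. If $\sigma^s\neq\tau$, continue by induction with the $\lambda$-winning pair $\sigma^s,\tau$. ∎

In terms of $|\Delta|$ alone, neither randomization nor a much weaker threshold saves a round.

**Theorem 2.** *For all $m\ge1$ and $\eta\in(0,1/2)$, there is a safety game with $m+3$ states and $S_2=\emptyset$, a $(1-\eta)$-winning strategy $\sigma$ and a $1$-winning strategy $\tau$, such that $|\Delta|=m$ and every handover at threshold $\eta$ has at least $m$ rounds.*

The plays in this example take exponentially long to reach an absorbing state. We next show that shorter plays permit faster handovers.

## 5 Handovers with a Relaxed Threshold

Let $O$ be the set of Player 2 states with at least two actions. A visit to $\Delta$ *receives a reply* if the play afterwards visits $O$ before any further visit to $\Delta$.

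**Definition 2 (Exposure).** Let $H\ge R\ge1$. The pair $\sigma,\tau$ has *exposure* $(H,R)$ if the following holds from $\bar s$, under each of the two strategies and against every Player 2 strategy: the expected number of visits to $\Delta$ is at most $H$, and the expected number of those receiving a reply is at most $R$.

Exposure restricts only $\sigma$ and $\tau$, so their blends may visit $\Delta$ forever. Given $H$, one can always take $R=H$, and one can take $R=1$ if $S_2=\emptyset$.

### 5.1 Handover Synthesis

**Theorem 3 (Upper Bound).** *Let $\sigma,\tau$ be $\lambda$-winning with exposure $(H,R)$ in a stochastic parity game, and let $0<\varepsilon\le\lambda$. There is an asynchronous handover at threshold $\lambda-\varepsilon$ with at most $112\sqrt{HR}/\varepsilon$ rounds.*

We work with vectors on $\Delta$, since all hybrids agree elsewhere. Given $z\in\mathbb R_{\ge0}^\Delta$, assign to a play the payoff $z(s)$ if $s$ is its first state in $\Delta$, and the payoff $\mathbf 1_{\neg\Phi}$ if it never visits $\Delta$. For $v\in S$, let $\hat z(v)$ be the largest expected payoff from $v$ under $\sigma$ and a pure memoryless Player 2 strategy. Then $\hat z=z$ on $\Delta$. The map $z\mapsto\hat z$ is monotone and continuous, and
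$$\widehat{z+\alpha}\le\hat z+\alpha\quad(\alpha\ge0),\qquad\widehat{\theta z}\le\theta\hat z\quad(\theta\ge1).\tag{1}$$

After an action $a\in\{\sigma(s),\tau(s)\}$ is played in $s\in\Delta$, let $X$ be the next state in $\Delta\cup O$. If there is none, let $X$ be $\mathsf{won}$ or $\mathsf{lost}$ according to whether $\Phi$ holds, and put $\hat z(\mathsf{won})=0$ and $\hat z(\mathsf{lost})=1$. The law of $X$ depends only on $(s,a)$. We write $\mathbb E_{s,a}$ for its expectation, $\mathbb E_{s,\nu}$ when $a$ is drawn from $\nu$, and $q(s,a)$ for the probability that $X\in O$.

**Lemma 3.** *Let $\pi,\pi'$ be hybrids and $y\in\mathbb R_{\ge0}^\Delta$. Suppose that $\mathbb E_{s,\nu}[\hat y(X)]<y(s)$ whenever $y(s)<1$ and $\nu\in\{\pi(s),\pi'(s)\}$. Then $r_{\pi,\pi'}(\bar s)\le\hat y(\bar s)$.*

We obtain such vectors by charging artificial fees. Put $c=\varepsilon/(3H)$ and $b=\varepsilon/(3R)$. For a parameter $w\in[c,1]$, action $a$ in $s\in\Delta$ has fee $w_a=c$ if $a=\sigma(s)$, and $w_a=w$ if $a=\tau(s)$. Each reply has fee $b$. Let $z_w$ be the least fixed point of
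$$(B_wz)(s)=\min\Big\{1,\ \min_{a\in\{\sigma(s),\tau(s)\}}\big(w_a+b\,q(s,a)+\mathbb E_{s,a}[\hat z(X)]\big)\Big\}.$$
A pure hybrid is *$w$-greedy* if it attains the inner minimum for $z_w$ wherever $z_w(s)<1$.

**Lemma 4.** *For $c\le w\le w'\le1$, we have $z_w\le z_{w'}\le(w'/w)z_w$ and $\hat z_w(\bar s)\le1-\lambda+2\varepsilon/3$.*

The key step connects the greedy strategies of nearby fees in two rounds.

**Lemma 5.** *Let $c\le w<w'\le1$, where $w'=(1+t)w$ and $t\le\sqrt{bw}/3$. Let $\pi$ be $w$-greedy and $\pi'$ be $w'$-greedy. There is a hybrid $\mu$ such that $r_{\pi,\mu}(\bar s)$ and $r_{\mu,\pi'}(\bar s)$ are at most $1-\lambda+\varepsilon$.*

Intuitively, $\mu$ mixes the two greedy actions so that $u=z_{w'}-z_w$ has almost no drift. Whatever the mixing costs beyond the fees is then paid for by the variance of $u$, through a concave quadratic term in the rank. As $0\le u\le t$, this term has size $O(t^2/w)$, which explains the square root. The opponent can reset the term with each reply, and the fee $b$ pays for that.

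*Proof of Theorem 3.* Start at $w=c$ and repeatedly replace $w$ by $\min\{1,(1+t)w\}$ with $t=\sqrt{bw}/3$, until $w=1$. Since $t\le1/2$, we have $1-(1+t)^{-1/2}\ge t/3$. Hence every step except possibly the last decreases $w^{-1/2}$ by at least $\sqrt b/9$. The number of steps is thus at most
$$9/\sqrt{bc}+1\le28\sqrt{HR}/\varepsilon.$$

The strategy $\sigma$ is $1$-greedy. Fix a $c$-greedy strategy $\rho$. Lemmas 5 and 1 connect $\rho$ to $\sigma$ with two rounds per step. The operator $B_c$ is symmetric in $\sigma$ and $\tau$, so exchanging their roles connects the same $\rho$ to $\tau$. Reverse the first sequence and append the second. ∎

### 5.2 A Matching Lower Bound

We link several corridors so that they have to be updated one after another. Fix $\eta\in(0,1/2)$ and integers $g\ge1$ and $\ell\ge100/\eta^2$. Put $R=2g-1$ and $H=R\ell$.

For each $j\in[g]$, corridor $j$ has Player 1 *cells* $s_{j,1},\dots,s_{j,\ell}$. Its *entrance* $e_j$ and its *exits* $s_{j,0},s_{j,\ell+1}$ belong to Player 2. We set $e_0=e_{g+1}=\mathsf{goal}$. The moves are as follows.

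1. In $\bar s$, Player 2 chooses an entrance. At an entrance, Player 2 chooses a cell of that corridor.
2. In cell $s_{j,i}$, the actions $\mathtt{right}$ and $\mathtt{left}$ lead to $\mathsf{fail}$ with probability $\eta/H$. Otherwise they lead to $s_{j,i+1}$ and $s_{j,i-1}$, respectively.
3. At an exit, action $\mathtt{pass}$ leads from $s_{j,\ell+1}$ to $e_{j+1}$ and from $s_{j,0}$ to $e_{j-1}$. Action $\mathtt{retry}$ leads to $\mathsf{goal}$ with probability $1/g$ and to $e_j$ otherwise.

Let $\sigma$ always play $\mathtt{right}$ and let $\tau$ always play $\mathtt{left}$.

**Theorem 4 (Lower Bound).** *In this safety game, $\sigma,\tau$ have exposure $(H,R)$, and both have risk at most $\eta$ from every state other than $\mathsf{fail}$. Every handover at threshold $\eta$ has at least $\eta\sqrt{HR}/10$ rounds. If $g=1$, every such handover through pure strategies has at least $H$ rounds.*

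The proof follows the cell of largest rank in each corridor. This peak must cross the corridor, it advances by $O(\sqrt\ell/\eta)$ cells per round, and only one peak can be under way at a time. Entering the game with probability $2\varepsilon$ gives the dependence on $\varepsilon$.

**Corollary 1.** *For all $H\ge R\ge1$ and $0<\varepsilon\le1/2$, there are a safety game, a threshold $\lambda\ge\varepsilon$, and $\lambda$-winning strategies $\sigma,\tau$ with exposure $(H,R)$, such that every handover at threshold $\lambda-\varepsilon$ has at least $\sqrt{HR}/(8000\,\varepsilon)$ rounds.*

## 6 Conclusion

Chains of ASCerts connect all pure memoryless winning strategies of a stochastic parity game. In the worst case, they need one round per changed state. With exposure $(H,R)$ and tolerance $\varepsilon\le1/2$, they need $\Theta(\sqrt{HR}/\varepsilon)$ rounds, and no other state-wise formalism does better.

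Two cases remain open. The game of Theorem 4 uses the opponent at least to choose the starting cell, and we do not know whether $\sqrt H$ is optimal when $S_2=\emptyset$. Also, strategies that differ in states they visit infinitely often have no finite exposure, so for them we only have the bound of Theorem 1.

## A Proofs for Section 4

### A.1 Proof of Lemma 1

Put $x=r_{\pi,\pi'}$ and $I=\{s\mid x(s)<1\}$. Since $\Phi$ is prefix-independent, no choice in $\mathcal M(\pi,\pi')$ increases $x$ in expectation. Hence all Player 2 actions and all convex combinations of $\pi(s),\pi'(s)$ are admissible.

In each $s\in I\cap S_1$, declare an action unsafe if it lies in neither of the supports of $\pi(s)$ and $\pi'(s)$. If it lies in both, make it a singleton live group. There are no co-live pairs. A blend never plays an unsafe action, and it plays each live action with probability bounded away from zero at every visit to its source. It therefore satisfies the template almost surely.

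It remains to show that the template is winning in the subgame. By (F2), it suffices to consider an end component $C$ inside $I$ that contains no unsafe pair and contains every live pair whose source it visits. We show that its largest color is even.

In a Player 1 state of $C$, both supports lie in a set of at most two actions.

- If $C$ uses two actions there, they form the union of the supports.
- If $C$ uses one action, this action alone is one of the supports. Indeed, the supports are either disjoint singletons or nested, and in the nested case $C$ contains the smaller one.

Thus the states and edges of $C$ also form an end component of $\mathcal M(\pi,\pi')$. The controller of that MDP can stay in it and almost surely visit all its states infinitely often. An odd largest color would give $x=1$ on these states, contrary to the definition of $I$. ∎

### A.2 Proof of Lemma 2

For $\theta\in(0,1)$, modify the game so that each visit to a state of color $j$ stops the play with probability $\theta^{d+1-j}$. A stopped play is lost exactly if $j$ is odd. The risk $r^\theta_\pi$ of a pure memoryless strategy $\pi$ in this game is the fixed point of its one-step operator $F_\pi$. This operator uses $\pi$ in $S_1$ and maximizes in $S_2$, and it is a monotone contraction. In particular, $r_\pi^\theta$ is attained by a pure memoryless Player 2 strategy.

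We claim that $r^\theta_\pi\to r_\pi$ as $\theta\to0$. Fix pure memoryless strategies for both players. The probability of stopping before a bottom strongly connected component is reached is $O(\theta)$. In such a component with largest color $j$, the expected time until stopping is $O(\theta^{-(d+1-j)})$. Each step stops at a smaller color with probability at most $\theta^{d+2-j}$, so the play stops at color $j$ with probability $1-O(\theta)$. Maximizing over the finitely many pure memoryless Player 2 strategies and using (F1) proves the claim.

Now fix $\theta$. If $(F_\tau r^\theta_\sigma)(s)\le r^\theta_\sigma(s)$ for some $s\in\Delta$, then $F_{\sigma^s}r^\theta_\sigma\le r^\theta_\sigma$, and hence $r^\theta_{\sigma^s}\le r^\theta_\sigma$. Otherwise $F_\tau r^\theta_\sigma\ge r^\theta_\sigma$ with strict inequality on $\Delta$, and iterating gives $r^\theta_\tau>r^\theta_\sigma$ on $\Delta$. The same alternative holds with $\sigma$ and $\tau$ exchanged, and the two strict conclusions are incompatible.

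So the lemma holds for every $\theta$. As $\Delta$ is finite, the same state and the same inequality work along some sequence $\theta\to0$. Taking the limit completes the proof. ∎

### A.3 Proof of Theorem 2

Put $\xi=\eta^2/(9m)$ and $\gamma=m\xi^m/\eta\le1/2$. The states are $\bar s,s_1,\dots,s_m,\mathsf{goal},\mathsf{fail}$, and we set $s_{m+1}=\bar s$. From $\bar s$, the play moves to $\mathsf{goal}$ with probability $\gamma$ and to $s_1$ otherwise. Each $s_i$ with $i\in[m]$ has two actions.

- Action $\tau(s_i)$ leads to $s_{i+1}$.
- Action $\sigma(s_i)$ leads to $s_{i+1}$ with probability $\xi$, to $\mathsf{fail}$ with probability $\xi^{m+1-i}$, and to $\bar s$ otherwise.

For a memoryless strategy, let $f$ be the probability of reaching $\mathsf{fail}$ from $s_1$ before returning to $\bar s$. The strategy wins with probability $\gamma/(\gamma+(1-\gamma)f)$. For $\tau$ we have $f=0$. For $\sigma$ we have $f=m\xi^m=\eta\gamma$, so $\sigma$ is $(1-\eta)$-winning.

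Consider a handover at threshold $\eta$ with $k$ rounds. Let $J_j$ be the set of $i\in[m]$ such that $\pi_j$ plays $\tau(s_i)$ with probability at least $1/2$. We claim that $i\in J_j$ implies $i+1\in J_{j-1}$, for all $i<m$ and $j\ge1$.

Otherwise, select $\pi_j$ in $s_i$ and $\pi_{j-1}$ elsewhere. For this selection,
$$f\ge\xi^{i-1}\cdot\tfrac12\cdot\tfrac12\xi^{m-i}=\xi^{m-1}/4.$$
It therefore wins with probability at most $2\gamma/f\le8m\xi/\eta<\eta$. On the other hand, by (F3), the rank vector $x$ of $T_j$ gives a nonnegative supermartingale under this selection, and $x(\mathsf{fail})=1$. So $\mathsf{fail}$ is reached with probability at most $x(\bar s)\le1-\eta$, a contradiction.

Since $1\in J_k$ and $J_0=\emptyset$, the claim gives $k\ge m$. ∎

## B Proofs for Section 5

### B.1 Proof of Lemma 3

Fix a selection and a pure memoryless Player 2 strategy attaining $r_{\pi,\pi'}$. Let $Y_n$ be the value of $y$ at the $n$th visit to $\Delta$, or $\mathbf 1_{\neg\Phi}$ if there is no such visit. Stop this sequence as soon as there is no such visit or the visited state has $y\ge1$.

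By the definition of $\hat y$, we have $\mathbb E[Y_1]\le\hat y(\bar s)$. If the $n$th visit is to $s$ and the selection plays $\nu$ there, then the conditional expectation of $Y_{n+1}$ is at most $\mathbb E_{s,\nu}[\hat y(X)]$.

The sequence is thus a nonnegative supermartingale. Since $\Delta$ is finite, it decreases in expectation by at least a fixed positive amount per step until it stops. It therefore stops almost surely. Its final value is at least $\mathbf 1_{\neg\Phi}$, so $\Pr(\neg\Phi)\le\hat y(\bar s)$. ∎

### B.2 Proof of Lemma 4

The operator $B_w$ is monotone, continuous and bounded, so $z_w=\lim_nB_w^n0$. Put $\theta=w'/w$. By (1),
$$B_wz\le B_{w'}z\qquad\text{and}\qquad B_{w'}(\theta z)\le\theta B_wz.$$
Induction on $n$ gives $z_w\le z_{w'}\le\theta z_w$.

Let $B\ge B_w$ be the operator obtained by dropping the truncation at 1 and always choosing $a=\sigma(s)$. Unfold $\widehat{B^n0}(\bar s)$, and let Player 2 use the maximizing strategy in each stage against $\sigma$. The resulting quantity is the expected fee for the first $n$ visits to $\Delta$ and their replies, plus the probability of losing with at most $n$ visits. It is therefore at most
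$$cH+bR+r_\sigma(\bar s)\le2\varepsilon/3+1-\lambda.$$
Since $B_w^n0\le B^n0$, letting $n\to\infty$ gives the bound on $\hat z_w(\bar s)$. ∎

### B.3 Proof of Lemma 5

Write $z=z_w$, $z'=z_{w'}$ and $u=\widehat{z'}-\hat z$. By Lemma 4, (1) and $z\le1$, all values of $u$ lie in $[0,t]$. The bound on $t$ and $b\le1/3$ give
$$4t^2/w\le b\qquad\text{and}\qquad12t^2/w<1/2.\tag{2}$$
Let $\psi(v)=\frac4w(t^2-v^2)$, which maps $[0,t]$ into $[0,b]$. On $\Delta$, define
$$y=z+\psi(u),\qquad y'=z'+\psi(t-u).$$
By (1) and Lemma 4, both $\hat y(\bar s)$ and $\widehat{y'}(\bar s)$ are at most $1-\lambda+\varepsilon$. It suffices to construct $\mu$ so that Lemma 3 applies to $(\pi,\mu)$ with $y$, and to $(\mu,\pi')$ with $y'$.

**Drift bounds.** Fix $s\in\Delta$. For each of its two actions, put
$$A_a=w_a+b\,q(s,a)+\mathbb E_{s,a}[\hat z(X)]-z(s)\ge0,$$
and define $A'_a\ge0$ in the same way from $w'$ and $z'$. Let $W=u(X)-u(s)$ and $\kappa_a=w'_a-w_a\in[0,tw_a]$. Subtracting the two definitions gives
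$$\mathbb E_{s,a}[W]=A'_a-A_a-\kappa_a.\tag{3}$$

For every value of $X$,
$$\hat y(X)\le\hat z(X)+\psi(u(X))+b\,\mathbf 1_{X\in O}.$$
This is an equality for $X\in\Delta$. For $X\in O$, it follows from $y\le z+b$, (1) and $\psi\ge0$. For $\mathsf{won}$ and $\mathsf{lost}$, it follows from $\psi\ge0$. The analogous inequality holds for $y'$.

Let $\nu$ be any distribution on the two actions, and write $\mathbb E=\mathbb E_{s,\nu}$. Expanding $\psi$ and using $w'_a\ge w_a$, we obtain
$$\mathbb E[\hat y(X)]-y(s)\le\mathbb E[A_a-w_a]-\tfrac8w\,u(s)\,\mathbb E[W]-\tfrac4w\,\mathbb E[W^2],\tag{4}$$
$$\mathbb E[\widehat{y'}(X)]-y'(s)\le\mathbb E[A'_a-w_a]+\tfrac8w\,(t-u(s))\,\mathbb E[W]-\tfrac4w\,\mathbb E[W^2].\tag{5}$$

**The greedy actions.** If $y(s)<1$, then $z(s)<1$, so $A_a=0$ for $a=\pi(s)$. By (3), this action has $\mathbb E[W]\ge-tw_a$. The right side of (4) is then at most $(-1+8t^2/w)w_a$, which is negative by (2).

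If $y'(s)<1$, then $A'_a=0$ for $a=\pi'(s)$. This action has $\mathbb E[W]\le0$, so the right side of (5) is at most $-w_a<0$.

**The mixed action.** If $z'(s)=1$, set $\mu(s)=\pi(s)$. The condition for $y$ has just been checked, and there is none for $y'$.

Now let $z'(s)<1$, so that $z(s)<1$ as well. Put $\alpha=A_{\pi'(s)}$ and $\beta=A'_{\pi(s)}$. If $\alpha+\beta=0$, set $\mu(s)=\pi(s)$ and $L=0$. Otherwise the two greedy actions differ. In that case, let $\mu$ play $\pi(s)$ with probability $\alpha/(\alpha+\beta)$ and $\pi'(s)$ with probability $\beta/(\alpha+\beta)$, and put $L=\alpha\beta/(\alpha+\beta)$.

In both cases, for $\nu=\mu(s)$,
$$\mathbb E[A_a]=\mathbb E[A'_a]=L,\qquad\mathbb E[(A'_a-A_a)^2]=\alpha\beta.$$
Let $\bar w=\mathbb E[w_a]>0$. By (3), we have $-t\bar w\le\mathbb E[W]\le0$. Jensen's inequality, together with $(v-\kappa)^2\ge v^2/2-\kappa^2$ and $\kappa_a^2\le t^2w_a$, gives
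$$\mathbb E[W^2]\ge\mathbb E[(A'_a-A_a-\kappa_a)^2]\ge\alpha\beta/2-t^2\bar w.$$
Consequently, the right sides of (4) and (5) are both at most
$$L-\frac{2\alpha\beta}{w}-\bar w+\frac{12t^2}{w}\,\bar w.$$
By (2), this is negative once we show that $L-2\alpha\beta/w\le\bar w/2$.

If $\alpha+\beta=0$ or $\alpha+\beta\ge w/2$, then $L\le2\alpha\beta/w$. In the remaining case, $\mu$ plays the action $\tau(s)$, whose fee is $w$, with probability at least $\min\{\alpha,\beta\}/(\alpha+\beta)$. Hence
$$L=\max\{\alpha,\beta\}\,\frac{\min\{\alpha,\beta\}}{\alpha+\beta}\le\frac w2\cdot\frac{\min\{\alpha,\beta\}}{\alpha+\beta}\le\frac{\bar w}2.$$
Lemma 3 therefore applies to both pairs. ∎

### B.4 Proof of Theorem 4

**Exposure and risk.** Under $\sigma$ or $\tau$, a traversal of a corridor visits at most $\ell$ cells, and only its last visit can receive a reply. Every traversal after the first is started by $\mathtt{pass}$ or by $\mathtt{retry}$. At most $g-1$ are started by $\mathtt{pass}$, since the corridor index moves in one direction. In expectation, at most $g-1$ are started by $\mathtt{retry}$, since each use leads to $\mathsf{goal}$ with probability $1/g$.

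From any state, there are thus at most $2g-1=R$ traversals in expectation. This gives exposure $(H,R)$, and risk at most $H\cdot\eta/H=\eta$ outside $\mathsf{fail}$.

**Peaks.** Let $x$ be a rank vector in a handover at threshold $\eta$. By (F3) at $\bar s$ and at the entrances, every cell has rank at most $1-\eta$. Fix a corridor $j$, write $x_i=x(s_{j,i})$, and put $\theta=\eta^2/H$.

Suppose that a memoryless strategy following the ASCert plays $\mathtt{left}$ with probability $\nu_i$ in cell $i$, and put $E=\nu_ix_{i-1}+(1-\nu_i)x_{i+1}$. Admissibility says that $x_i\ge E+\frac\eta H(1-E)$. In particular $E\le x_i\le1-\eta$, so
$$x_i\ge\theta+\nu_ix_{i-1}+(1-\nu_i)x_{i+1}\qquad(i\in[\ell]).\tag{6}$$
Thus every cell has a neighbor whose rank is smaller by at least $\theta$.

Let $M_j=\max_{i\in[\ell]}x_i$, and let the *peak* $p_j$ be the least index in $[\ell]$ attaining it. Applying (6) cell by cell, moving away from the peak, gives
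$$\begin{aligned}x_{p_j}&\ge x_{p_j+1}>\dots>x_{\ell+1}&&\text{if }p_j<\ell,\\ x_{p_j}&\ge x_{p_j-1}>\dots>x_0&&\text{if }p_j>1.\end{aligned}\tag{7}$$
By (6), the minimum of $x_0,\dots,x_{\ell+1}$ is attained at an exit. Because of $\mathtt{retry}$, each exit has rank at least $(1-1/g)x(e_j)\ge M_j-1/g$. Therefore
$$M_j-1/g\le x_i\le M_j\qquad(i\in[\ell]).\tag{8}$$
Finally, (6) for $\sigma$ shows that all peaks equal 1 in the first round, and (6) for $\tau$ shows that all peaks equal $\ell$ in the last.

**At most one peak lies strictly between $1$ and $\ell$.** Suppose that $j<g$ and $p_j<\ell$. By (7) and the action $\mathtt{pass}$,
$$M_j>x(s_{j,\ell+1})\ge x(e_{j+1})\ge M_{j+1}.$$
Symmetrically, $p_{j+1}>1$ would imply $M_{j+1}>M_j$. Hence $p_{j+1}=1$, and by induction all later corridors have peak 1.

**Peaks advance slowly.** Let $x,y$ be the rank vectors of two consecutive rounds, and suppose that their peaks $p,p'$ in some corridor satisfy $p'\ge p+2$. One strategy follows both ASCerts, so (6) holds with the same $\nu_i$ for $x$ and $y$. It therefore holds for all their convex combinations.

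For $p\le i<p'$, put $D_i=x_i-x_{i+1}$ and $D'_i=y_{i+1}-y_i$. By (7), both are nonnegative and their sum is positive. Let $t_i=D_i/(D_i+D'_i)\in[0,1]$.

For $p<i<p'$, the vector $v=(1-t_{i-1})x+t_{i-1}y$ satisfies $v_{i-1}=v_i$. By (6), its rank must drop by at least $\theta$ on the other side:
$$\theta\le v_i-v_{i+1}=(t_i-t_{i-1})(D_i+D'_i).$$
Over all such $i$, the first factors sum to at most 1, and the second factors sum to at most $2/g$ by (8). Taking square roots and applying the Cauchy–Schwarz inequality gives $(p'-p-1)\sqrt\theta\le\sqrt{2/g}$.

Since $\theta\ge\eta^2/(2g\ell)$, a peak advances between consecutive rounds by at most
$$1+2\sqrt\ell/\eta\le3\sqrt\ell/\eta.$$

**Counting rounds.** Each peak travels from 1 to $\ell$. As $\eta\sqrt\ell\ge10$, the number of rounds in which it lies strictly between them is at least
$$\frac{\eta(\ell-1)}{3\sqrt\ell}-1\ \ge\ \frac{\eta\sqrt\ell}{3}-\frac43\ \ge\ \frac{\eta\sqrt\ell}{5}.$$
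These sets of rounds are disjoint for different corridors. The handover therefore has at least $g\eta\sqrt\ell/5\ge\eta\sqrt{HR}/10$ rounds.

**Pure strategies.** Suppose that the strategy shared by two consecutive rounds is pure and that $p'\ge p+2$. In a cell $i$ with $p<i<p'$, inequalities (6) and (7) force $\mathtt{right}$ for $x$ and $\mathtt{left}$ for $y$, which is impossible. Peaks thus advance by at most one cell, and at least $\ell$ rounds are needed. For $g=1$, we have $\ell=H$. ∎

### B.5 Proof of Corollary 1

Put $H'=H/(2\varepsilon)$ and $R'=R/(2\varepsilon)$, so that $H'\ge R'\ge1$. The claimed bound is $\sqrt{H'R'}/4000$. If $H'<1600$, it is below 1 and holds trivially.

Otherwise, let $R_0=2g-1$ be the largest odd integer not exceeding $\min\{R',H'/1600\}$. Put $\ell=\lfloor H'/R_0\rfloor\ge1600$ and $H_0=R_0\ell$. Then
$$R'/4800\le R_0\le R',\qquad H'/2\le H_0\le H'.$$

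Take the game of Theorem 4 for these $g,\ell$ and $\eta=1/4$. Add a new initial state that leads to the old one with probability $2\varepsilon$ and to $\mathsf{goal}$ otherwise. Now $\sigma,\tau$ have exposure $(H,R)$ and are $\lambda$-winning for $\lambda=1-\varepsilon/2$.

In a handover at threshold $\lambda-\varepsilon$, the new initial state has rank at most $3\varepsilon/2$. By (F3), the old one has rank at most $3/4=1-\eta$. The proof of Theorem 4 uses only this bound and (F3), so the number of rounds is at least
$$\frac{\sqrt{H_0R_0}}{40}\ \ge\ \frac{\sqrt{H'R'}}{40\sqrt{9600}}\ \ge\ \frac{\sqrt{HR}}{8000\,\varepsilon}.$$
∎
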